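# The Real Nonnegative Inverse Eigenvalue Problem for Integer Spectra: $\exists\mathbb R$-Completeness and Hilbert's Tenth Problem over $\mathbb Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding whether $n$ given integers are the eigenvalues of an $n$-by-$n$ nonnegative matrix, not necessarily symmetric. Given a system of integer polynomial equations and a bound on its real solutions, we construct a list of integers that is the spectrum of a nonnegative matrix over a subfield $\mathbb F$ of $\mathbb R$ exactly when the system has a solution in $\mathbb F$. It follows that the problem is complete for the existential theory of the reals, even when all but a bounded number of the eigenvalues are equal. It also follows that some integer lists are spectra of real nonnegative matrices but of no rational one, and that deciding realizability by a rational matrix is equivalent to Hilbert's tenth problem over $\mathbb Q$. These results address three questions of Borobia and Canogar. The lists we construct have trace zero.

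## 1 Introduction

A real matrix is nonnegative if none of its entries is negative. A list $\Lambda=(\lambda_1,\dots,\lambda_n)$ is *realizable over* a field $\mathbb F\subseteq\mathbb R$ if it is the spectrum of an $n$-by-$n$ nonnegative matrix with entries in $\mathbb F$. When $\mathbb F=\mathbb R$ we simply call it realizable. Our subject is the real nonnegative inverse eigenvalue problem:

**RNIEP.** *Given real numbers $\lambda_1,\dots,\lambda_n$, decide whether they form a realizable list.*

The problem goes back to Suleĭmanova [18]. See [9] for a survey and [20] for recent work in low orders. The realizable lists of each length form a semialgebraic set (see [6]). If zeros may be appended, the spectra of primitive matrices are known over $\mathbb R$ [5] and over $\mathbb Q$ [10]. For fixed order, numerical methods include alternating projections [15] and the Riemannian Newton-CG method of Zhao, Bai and Jin [22]. For a real list, the latter seeks a zero of

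$$G(S,Q,V)=S\odot S-Q(\mathrm{Diag}(\Lambda)+V)Q^T \tag{1.1}$$

with $Q$ orthogonal and $V$ strictly upper triangular. It converges quadratically if its iterates accumulate at a point where $\mathrm DG$ is surjective. This leaves open how hard it is to decide whether (1.1) has a zero, and what a small residual says about that question.

Borobia and Canogar [4] proved that the RNIEP is NP-hard for rational lists. They asked whether it lies in NP. They also asked whether a nonnegative matrix with rational eigenvalues, or merely with a rational characteristic polynomial, always shares its spectrum with a rational nonnegative matrix.

In this paper a *system* is a nonempty finite list of equations of the forms $x=1$, $x+y=z$ and $xy=z$. It is *$R$-bounded* if all its real solutions have coordinates in $[-R,R]$. Any set of integer polynomial equations with bounded real solution set becomes such a system when its intermediate results are given names. This does not change the fields over which it is solvable. Our main result is the following.

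**Theorem 1.1.** *There are an absolute constant $n_1$ and a polynomial-time algorithm with the following property. Given a positive integer $R$ and an $R$-bounded system $\Phi$ of $s$ equations, it returns a list $\Lambda$ of $O(s)$ integers, all but at most $n_1$ of which are equal. For every field $\mathbb F\subseteq\mathbb R$, the list $\Lambda$ is realizable over $\mathbb F$ if and only if $\Phi$ has a solution in $\mathbb F$.*

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations. It contains NP.

**Corollary 1.2.** *The RNIEP for lists of integers written in binary is $\exists\mathbb R$-complete, even when all but $n_1$ of the integers are equal. In particular, it lies in NP if and only if $\mathrm{NP}=\exists\mathbb R$.*

**Corollary 1.3.** *For every nonzero $p\in\mathbb Z[x]$ there is a list of integers that is realizable over $\mathbb F$ exactly when $p$ has a root in $\mathbb F$. In particular, some realizable list of integers is not realizable over $\mathbb Q$.*

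**Corollary 1.4.** *Deciding whether a list of integers is realizable over $\mathbb Q$ is equivalent to deciding whether an integer polynomial has a rational zero. This remains true for lists known to be realizable over $\mathbb Q(\sqrt2)$.*

The recent preprints [14, 2] give a negative solution of Hilbert's tenth problem over $\mathbb Q$. Granting that result, no algorithm decides whether a list of integers is the spectrum of a rational nonnegative matrix. We use [14, 2] for nothing else.

The closest earlier results are Shitov's universality theorem for nonnegative factorizations [17] and Liu's proof that minimal positive realization of transfer functions is $\exists\mathbb R$-complete [12]. Liu uses the cycle expansion of the characteristic polynomial (see also [19]), with cycle weights as variables, cycle lengths with distinct sums, and long cycles that absorb slack. We use these devices too. In [12], however, the transfer function forces a Hessenberg form, which a spectrum alone does not do. Moreover, the polynomials there have second power sum zero, and hence nonreal roots.

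We therefore place the whole system in a *bounded number of odd traces*. Leaving the even traces unconstrained makes a real spectrum possible. Bounding the number of exact conditions makes a rational spectrum possible.

We use the following notation. A nonnegative matrix $A$ is identified with the digraph having an edge $i\to j$ of weight $A_{ij}$ whenever $A_{ij}>0$. Cycles are simple and directed, and the weight $\mathrm{wt}(\gamma)$ of a cycle is the product of its edge weights. We put $\tau_k(A)=\mathrm{tr}(A^k)/k$, and $s_k$ denotes the $k$th power sum of a list. The matrix $J$ has ones on the superdiagonal and zeros elsewhere. For a polynomial or power series $f$, $\|f\|$ is the sum of the absolute values of its coefficients.

Section 2 turns a system into five inequalities. Section 3 encodes these in odd traces, and Section 4 produces a real rational list with those traces. Section 5 proves the results above and a consequence for (1.1). Section 6 concludes.

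## 2 Reformulation

Fix an $R$-bounded system $\Phi$ of $s$ equations. We replace it by a problem about $N=6s$ points in a space of fixed dimension.

### 2.1 Tiles and matchings

Write out the list of equations twice, and give each equation three consecutive positions. These hold the variables $x,y,z$ for $x+y=z$ or $xy=z$, and $x,x,x$ for $x=1$. Put $r_i=0$ unless $i$ is the last position of an equation. In that case put $r_i=1,2,3$ according as the equation is $x=1$, a sum, or a product.

Let $a_i$ be the previous position, in cyclic order, that holds the same variable as position $i$. All cycles of the permutation $i\mapsto a_i$ have even length. Set

$$q=4N+4,\qquad T^*=\sum_{i=1}^N(r_i+4a_i)q^{N-i},\qquad U=\max\{R,q^N\}.$$

A *tile* consists of four vectors in $\mathbb R^4$: a chain input $(i,T,y'',y')$, a memory input $(a,y,0,0)$, a memory output $(i,y,0,0)$, and a chain output. We call $i$ its counter. For some $r\in\{0,1,2,3\}$ the following two conditions must hold.

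1. We have $y=1$ if $r=1$, $y''+y'=y$ if $r=2$, and $y''y'=y$ if $r=3$.
2. Either the chain output is $(i+1,\,qT+r+4a,\,y',\,y)$, or else $i=N$, $qT+r+4a=T^*$, and the chain output is $(1,0,0,0)$. In the second case the tile is *final*.

The pairing of inputs with outputs is in the spirit of Wang tiles and of offline memory checking [3].

Write an output $b$ as $(1,b)\in\mathbb R^5$ and an input $b$ as $-(1,b)$. Represent a tile by $u=(u^1,u^2,u^3,u^4)\in\mathbb R^{20}$, where $u^1,u^2$ are the chain vectors in either order and $u^3,u^4$ are the memory vectors in either order.

The tiles then form a union of $32$ sets, each defined by integer equations of degree at most two. Let $P$ be the product, over these sets, of the sums of squares of the defining polynomials. Then $P\ge0$, $\deg P\le128$, and the zeros of $P$ are the tiles.

**Lemma 2.1.** *The system $\Phi$ has a solution in $\mathbb F$ if and only if there are tiles $u_1,\dots,u_N\in\mathbb F^{20}$ and perfect matchings $\mathcal M_1,\dots,\mathcal M_4$ of $\{1,\dots,N\}$ such that*

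$$u_v^j+u_{v'}^j=0\qquad\text{for all } vv'\in\mathcal M_j,\ j=1,\dots,4. \tag{2.1}$$

*In that case the tiles can be chosen in $[-U,U]^{20}$.*

**Proof.** Suppose (2.1) holds. By the first coordinates, each matched pair consists of an output and an equal input. Following chain outputs therefore permutes the tiles.

The counter increases at every nonfinal tile, so each cycle of this permutation contains a final tile. After a final tile the counters read $1,2,\dots$ until the next final tile, whose counter is $N$. Hence there is a single cycle, with counters $1,\dots,N$.

Each number $a$ is the counter of some tile, so it is an integer in $[1,N]$. The numbers $r+4a$ along the chain are thus the base-$q$ digits of $T^*$, and tile $i$ has $r=r_i$ and $a=a_i$. Writing $y_i$ for its value of $y$, we get $y_i=y_{a_i}$, and $(y'',y')=(y_{i-2},y_{i-1})$ for $i\ge3$. So the $y_i$ solve $\Phi$.

Conversely, a solution of $\Phi$ defines tiles in this way, with $y_{-1}=y_0=0$, and their coordinates are bounded by $U$. The edges $i\to i+1\pmod N$ form an even cycle. Assign them alternately to $\mathcal M_1$ and $\mathcal M_2$. Likewise assign the edges $a_i\to i$ alternately to $\mathcal M_3$ and $\mathcal M_4$. Order the vectors of each tile accordingly. $\square$

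### 2.2 Inequalities with positive coefficients

A *configuration* consists of four perfect matchings $\mathcal M_j$ and nonnegative vectors $z_1,\dots,z_N\in\mathbb R^{21}$ with $\sum_v z_v=(N,\dots,N)$. We put $\mathcal M_0=\emptyset$.

Let $\sigma(z)$ be the mean of the coordinates of $z$. Define $u(z)\in\mathbb R^{20}$ by $u(z)_i=20U(z_i-\sigma(z))$ for $1\le i\le 20$. Every $u\in[-U,U]^{20}$ equals $u(z)$ for a unique $z$ with $\sigma(z)=1$, and this $z$ is nonnegative.

Put $D=129$. For $j=1,\dots,4$, use powers of $\sigma$ to homogenize $P(u(z))-|u^j(z)|^2$ to degree $D$, and $10|u^j(z)|^2$ to degree $D-4$. Add $C\sigma^D$ and $C\sigma^{D-4}$ respectively, where the integer $C$ is so large that every monomial of the relevant degree has a positive coefficient. Call the results $P_j$ and $Q_j$, and put $b_j=3CN/2$. Also put $P_0=\sigma^D$ and $b_0=N$.

For a configuration, define

$$\Psi_j=\sum_vP_j(z_v)+\sum_{vv'\in\mathcal M_j}\mathbb E\,Q_j\big(\theta z_v+(1-\theta)z_{v'}\big),\qquad j=0,\dots,4,$$

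where $\theta$ has density $6\theta(1-\theta)$ on $[0,1]$.

**Lemma 2.2.** *If a configuration over $\mathbb F$ satisfies $\Psi_j\le b_j$ for all $j$, then $\Phi$ has a solution in $\mathbb F$. If $\Phi$ has a solution in $\mathbb F$, then some configuration over $\mathbb F$ satisfies $\Psi_j=b_j$ for all $j$.*

**Proof.** Since $\sum_v\sigma(z_v)=N$, the inequality $\Psi_0\le b_0$ holds exactly when every $\sigma(z_v)=1$. Assume this, and put $u_v=u(z_v)$. The identity

$$10\,\mathbb E|\theta p+(1-\theta)p'|^2=2|p+p'|^2+|p|^2+|p'|^2$$

gives

$$\Psi_j-b_j=\sum_vP(u_v)+2\sum_{vv'\in\mathcal M_j}|u_v^j+u_{v'}^j|^2,\qquad j=1,\dots,4. \tag{2.2}$$

Both claims now follow from Lemma 2.1. For the second, note that (2.1) implies $\sum_vu_v=0$, so the corresponding $z_v$ have the required sum. $\square$

## 3 Encoding by odd traces

### 3.1 The prescribed traces

A *term* $\pi$ is an index $j$ together with a monomial $z^\mu$ of $P_j$ or, for $j\ge1$, of $Q_j$. The set of terms does not depend on $\Phi$. We introduce the following commuting indeterminates, called *atoms*:

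- $o$ and $e$;
- the *labels* $x_1,\dots,x_{21}$;
- two *markers* $m_\pi,m'_\pi$ for each term;
- the *half-links* $\alpha_j,\beta_j$ for $j=1,\dots,4$.

A *word* is a nonempty product of atoms. The *unary colours* are the atoms other than half-links. The *link colours* are the four words $\alpha_j\beta_j$.

Put $W_\pi=x^\mu$ for a monomial of $P_j$, and $W_\pi=(\alpha_j\beta_j)^2x^\mu$ for a monomial of $Q_j$. The words $W_\pi m_\pi m'_\pi$ are the *test words* of index $j$. Each has $H=D+2$ atoms.

We now assign lengths. Choose positive integers $d(c)$, one for each atom $c$ other than $o$ and the $m'_\pi$, followed by $d_0,\dots,d_4$. Each number in this sequence is to exceed $4H^2$ times its predecessor. The $d(\beta_j)$ are to be odd and all the others even. Fix an odd $g>8Hd_4$ and set

$$\ell(o)=g,\qquad \ell(c)=g-d(c),\qquad L_j=Hg-d_j,\qquad \ell(m'_\pi)=L_j-\ell(W_\pi m_\pi),$$

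where $j$ is the index of $\pi$ and $\ell$ is additive on words.

Every colour has odd length, as does every test word. A word with $k\le2H$ atoms has length in $(kg-g/4,\,kg]$. In particular, the odd number

$$K=Hg+2$$

is not the length of a word. It is an absolute constant.

**Lemma 3.1.** *A word of length at most $K$ that contains no pair $m_\pi m'_\pi$ is the only word of its length. The words of length $L_j$ are the test words of index $j$.*

**Proof.** Two words of the same length at most $K$ have the same number of atoms, which is at most $H$. The difference of their lengths is an integer combination of the $d(c)$ and $d_j$, and the absolute values of its coefficients sum to at most $2H^2$. By the growth condition, all these coefficients vanish.

The coefficients of the $d_j$ show that the two words have equally many primed markers of each index. The coefficient of $d(m_\pi)$ shows that the number of factors $m'_\pi$ minus the number of factors $m_\pi$ is the same in both.

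If the first word has no pair, the second therefore contains each $m'_\pi$ at least as often as the first, and hence equally often. After the primed markers are removed, the remaining atoms agree as well. This proves the first claim.

A word of length $L_j$ contains exactly one primed marker $m'_\pi$, and it has index $j$. By the first claim, the rest of the word is $W_\pi m_\pi$. $\square$

Let $\pi$ be a term whose monomial $z^\mu$ has coefficient $c_\pi$. Put $w_{m_\pi}=c_\pi\,\mu!/(D+1)!$ for a monomial of $P_j$, and twelve times this for a monomial of $Q_j$. Put $w_c=1$ for primed markers and link colours. Set

$$N'=(H+1)(K+N),\qquad n_2=g(N+N').$$

The *mass* $\rho_c$ of a colour is $N+N'$ for $o$, $N'$ for $e$, $N$ for a label, $Nw_c$ for a marker, and $N/2$ for a link colour.

We call the following words, and their lengths, *tight*. We prescribe $\tau_k$ at these lengths as shown.

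| | Word | Value of $\tau_k$ |
|---|---|---|
| (T1) | any colour $c$ | $\rho_c$ |
| (T2) | $o^2c$ | $\rho_o/3$ if $c=o$; $\rho_c$ for other unary $c$; $3\rho_c$ for a link colour |
| (T3) | $oec$ with $c\ne o,e$ | $0$ |
| (T4) | $oc^2$ with $c$ equal to $e$, a marker or a link colour | $N'$ if $c=e$; otherwise $Nw_c^2$ |
| (T5) | a test word of index $j$ | $b_j$ |

By Lemma 3.1 this is consistent, and every word of tight length is tight.

An odd $k\le K$ is *free* if it is not tight and is the length of a word with at least two atoms. Let $\Gamma_0$ be an integer that is at least $N$ and at least every $w_c$. Put $\Gamma_k=(n_2\Gamma_{k-1})^K$ for $1\le k\le K$. We prescribe $\tau_k=\Gamma_k$ for free $k$, and $\tau_k=0$ for all remaining odd $k\le K$. In particular,

$$\tau_1=\tau_{\ell(\alpha_j)}=\tau_K=0.$$

Since $K$ is constant, all these numbers can be computed in polynomial time.

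The prescribed values come from the following series. Given a configuration, regard $1,\dots,N$ as *active* indices and add $N'$ *blank* indices. Put

$$a_v=o+e\quad(v\text{ blank}),\qquad a_v=o+\sum_i(z_v)_ix_i+\sum_{\text{markers }c}w_c\,c\quad(v\text{ active}).$$

For $j=0,\dots,4$ define

$$\mathcal L_j=-\sum_v\log(1-a_v)-\sum_{vv'\in\mathcal M_j}\log\Big(1-\frac{\alpha_j\beta_j}{(1-a_v)(1-a_{v'})}\Big). \tag{3.1}$$

**Lemma 3.2.** *Each word in* (T1)–(T4) *whose half-links, if any, have index $j$ has its prescribed value as its coefficient in $\mathcal L_j$. The coefficients of the test words of index $j$ sum to $\Psi_j$.*

**Proof.** The first claim follows by expanding (3.1).

For a monomial $z^\mu$ of $P_j$, the coefficient of its test word in $a_v^{D+2}/(D+2)$, with $v$ active, is

$$\frac{(D+1)!}{\mu!}\,w_{m_\pi}z_v^\mu=c_\pi z_v^\mu.$$

For $vv'\in\mathcal M_j$, the coefficient of $(\alpha_j\beta_j)^2$ is

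$$\tfrac12(1-a_v)^{-2}(1-a_{v'})^{-2}=\tfrac12\,\mathbb E\big(1-\theta a_v-(1-\theta)a_{v'}\big)^{-4}.$$

Hence, for a monomial $z^\mu$ of $Q_j$, this pair contributes

$$\tfrac12\binom{D+1}{3}\frac{(D-2)!}{\mu!}\,w_{m_\pi}\,\mathbb E\big(\theta z_v+(1-\theta)z_{v'}\big)^\mu=c_\pi\,\mathbb E\big(\theta z_v+(1-\theta)z_{v'}\big)^\mu .$$

Summing over the terms gives $\Psi_j$. $\square$

### 3.2 From a matrix to a configuration

**Lemma 3.3.** *Let $B$ be a nonnegative matrix over $\mathbb F$, of order at most $n_2$, with $\tau_k(B)=\tau_k$ for all odd $k\le K$. Then some configuration over $\mathbb F$ satisfies $\Psi_j\le b_j$ for all $j$.*

**Proof.** Pad $B$ with zeros to order $n_2$. Call a cycle of length $\ell(c)$ a *$c$-cycle*. We shall use Lemma A.1, which says that any selection of terms of degree $k$ in the cycle expansion gives a lower bound for $\tau_k(B)$.

*Step 1: the $c$-cycles have total weight $\rho_c$.* By (T1), it suffices to show that every closed walk of length $\ell(c)$ is a cycle.

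If one is not, it splits at a repeated vertex into closed walks of odd length $k$ and even length $k'>0$. Then there are closed walks of the odd lengths $k$ and $k+2k'\le K$. So these are the lengths of words $W$ and $W'$.

Since $\ell(WW')=2\ell(c)$, Lemma 3.1 gives $WW'=c^2$. As $\ell(W)$ is odd and less than $\ell(c)$, the only possibility is $c=\alpha_j\beta_j$ and $W=\alpha_j$. This contradicts $\tau_{\ell(\alpha_j)}=0$.

*Step 2: blocks.* By (T1) and (T2), $\mathrm{tr}\,B^g=\mathrm{tr}\,B^{3g}=n_2$. Thus equality holds throughout the Johnson–Loewy–London inequality [8, 13]

$$\mathrm{tr}\,B^{3g}\ge\sum_i\big((B^g)_{ii}\big)^3\ge(\mathrm{tr}\,B^g)^3/n_2^2 .$$

So $(B^g)_{ii}=1$ for all $i$, and every closed walk of length $3g$ is back at its starting vertex at time $g$.

Suppose two $o$-cycles $\gamma,\gamma'$ meet and $i\in\gamma\setminus\gamma'$. Walk from $i$ along $\gamma$ to $\gamma'$, go twice around $\gamma'$, and complete $\gamma$. This closed walk has length $3g$ and is on $\gamma'$ at time $g$, a contradiction.

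Hence the vertex sets of the $o$-cycles partition the vertices into $N+N'$ *blocks* of size $g$. The $o$-cycles on each block have total weight $1$.

*Step 3: location of the coloured cycles.* Let $\gamma$ be a $c$-cycle, $c\ne o$, that meets $b$ blocks. In the expansion for the family consisting of $\gamma$ and the $o$-cycles, the part linear in $\gamma$ is

$$\mathrm{wt}(\gamma)\,t^{\ell(c)}(1-t^g)^{-b}.$$

Therefore $\tau_{\ell(o^2c)}\ge\sum_\gamma\mathrm{wt}(\gamma)\,b(b+1)/2$. Always $b\ge1$, and $b\ge2$ for a link colour because its length exceeds $g$.

By Step 1 and (T2), each unary cycle lies in one block and each link cycle meets exactly two. In both cases the cycle occupies more than $3g/4$ vertices of each block it meets. So two coloured cycles intersect if and only if they meet a common block.

*Step 4: markers and matchings.* By (T3), no block meets both an $e$-cycle and a $c$-cycle with $c\ne o,e$. Indeed, these two cycles and an $o$-cycle would form a closed walk of length $\ell(oec)$.

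Let $c$ be $e$, a marker or a link colour. Let $r\in\{1,2\}$ be the number of blocks met by a $c$-cycle. For a set $E$ of $r$ blocks, let $\omega(E)$ be the total weight of the $c$-cycles meeting exactly those blocks. Put

$$I=\sum_{E\cap E'\ne\emptyset}\omega(E)\omega(E'),\qquad \omega_v=\sum_{E\ni v}\omega(E),$$

where the first sum is over ordered pairs. In the expansion for the $o$-cycles and $c$-cycles, the part quadratic in the $c$-cycles is $\frac12I\,t^{2\ell(c)}(1-t^g)^{-2r}$. Consequently

$$\sum_v\omega_v=r\rho_c,\qquad \sum_v\omega_v^2=\sum_{E,E'}\omega(E)\omega(E')\,|E\cap E'|\le rI\le\tau_{\ell(oc^2)}. \tag{3.2}$$

By (T4) and the Cauchy–Schwarz inequality, the $e$-cycles meet at least $N'$ blocks. Likewise, the cycles of each marker or link colour meet at least $N$ blocks. The latter blocks are distinct from the former, so both bounds are attained and equality holds in (3.2).

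Thus there are $N'$ *blank* blocks, each carrying $e$-weight $1$. Each of the other $N$ *active* blocks carries weight $w_c$ of every marker $c$. For the link colour $\alpha_j\beta_j$, equality means that pairs of positive weight coincide whenever they meet. These pairs form a perfect matching $\mathcal M_j$ of the active blocks, and each has weight $1$.

*Step 5: the inequalities.* Let $(z_v)_i\in\mathbb F$ be the total weight of the $x_i$-cycles in the active block $v$. Label cycles avoid blank blocks, so by Step 1 we obtain a configuration.

By Steps 3 and 4, the expansion for the unary cycles together with the links of $\mathcal M_j$ is $\mathcal L_j$, with each atom $c$ replaced by $t^{\ell(c)}$. Lemma 3.2 gives $\Psi_j\le\tau_{L_j}=b_j$. $\square$

### 3.3 From a configuration to a matrix

**Lemma 3.4.** *Let a configuration over $\mathbb F$ and a rational $0<\varepsilon\le1$ be given. There is a matrix $B$ over $\mathbb F$, of order $n_2$, such that the entries of $B-J$ lie in $[0,\varepsilon\Gamma_K]$ and*

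$$\tau_{L_j}(B)=\varepsilon^{L_j}\Psi_j\quad(0\le j\le4),\qquad \tau_k(B)=\varepsilon^k\tau_k\quad\text{for all other odd }k\le K.$$

**Proof.** First let $\varepsilon=1$. Cut the path $1\to2\to\dots\to n_2$, whose edges have weight $1$, into blocks of $g$ vertices. A *gap* is a run of $H+1$ blank blocks. Start with $K$ gaps, and continue with the $N$ active blocks, each followed by a gap. Add the following edges.

- For each block $v$ and unary colour $c$, join position $\ell(c)$ of $v$ to position $1$ of $v$. The weight is the coefficient of $c$ in $a_v$.
- For $vv'\in\mathcal M_j$ with $v<v'$, join position $\ell(\alpha_j)$ of $v$ to position $1$ of $v'$. Also join position $\ell(\beta_j)$ of $v'$ to position $1$ of $v$. Both weights are $1$.

A closed walk that uses a path edge between two blocks must traverse a whole gap, and so has length greater than $K$. Any other closed walk spells a word, with one atom for each added edge it uses. The length of the walk is the length of that word.

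No closed walk spells a single half-link. A tight word involves half-links of at most one index $j$. If we delete the other links and the path edges between blocks, the cycle expansion becomes $\mathcal L_j$. By Lemmas 3.1 and 3.2, all odd traces up to $K$ therefore have the stated values, except at the free lengths.

We treat the free lengths $k$ in increasing order. At the stage for $k$, all entries are at most $\Gamma_{k-1}$, so the current value of $\tau_k(B)$ is at most $\Gamma_k$. In the $k$th gap, join the $k$th vertex to the first by an edge whose weight is $\Gamma_k$ minus this value. The new edge lies on exactly one cycle, which has length $k$. It therefore brings $\tau_k(B)$ to $\Gamma_k$ and changes no lower trace.

We must check that the new edge affects no higher odd trace up to $K$, other than free ones. Let $W$ be a word of length $k$. A closed walk through the new edge has length $\ell(W^iW')$, where $i\ge1$ and $W'$ is a possibly empty product of the atoms $o$ and $e$. So it suffices to show that $W^iW'$ is not tight.

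If it were a test word, it would contain one primed marker and neither $o$ nor $e$. Then $W$ itself would be that test word.

Any other tight word is a product of one or three colours. In that case $W$ would contain $\alpha_j$ and $\beta_j$ equally often, so it too would be a product of colours. Having odd length, $W$ would be a single colour or the whole word.

In every case $W$ would be tight, whereas $k$ is free. This completes the case $\varepsilon=1$.

For general $\varepsilon$, multiply each edge belonging to an atom $c$ by $\varepsilon^{\ell(c)}$, and the edge added for a free length $k$ by $\varepsilon^k$. The weight of every closed walk of length $k\le K$ is then multiplied by $\varepsilon^k$. $\square$

## 4 Passage to real rational spectra

We now attach $n_1$ new vertices to the matrix. Their eigenvalues will lie near $\pm1$, which forces any realization to spend $n_1$ vertices on closed walks of length two.

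Put $M_0=(K+3)/2$. Choose $m\ge2^K$ so that $M=M_0+m$ is odd, and put $n_1=2M$. For $y\in\mathbb R^{n_1}$, define

$$h_y(t)=(1-t^2)^M-\sum_{k=1}^{n_1}y_k\,t^k(1-t^2)^{\lfloor(n_1-k)/2\rfloor}.$$

The map $y\mapsto h_y$ is an affine bijection, defined over $\mathbb Q$, onto the polynomials of degree at most $n_1$ with constant term $1$. Call $k\le n_1$ *open* if $k$ is even or $k>K$. The odd coefficients of $h_y$ of degree at most $K$ vanish if and only if $y_k=0$ for every $k$ that is not open.

**Lemma 4.1.** *There are a rational $a$ and real numbers $\xi_1,\dots,\xi_{2M_0}$ such that the polynomial $h^*(t)=(1-a^2t^2)^m\prod_i(1-\xi_it)$ has the following properties.*

1. *$h^*=h_y$, where $y_k>0$ for open $k$ and $y_k=0$ otherwise.*
2. *$\sum_i\xi_i^k=0$ for odd $k\le K$.*
3. *The coefficient of $t^{n_1}$ in $h^*$ is less than $-3/4$.*
4. *The list of the $\xi_i$ and $m$ copies of each of $\pm a$ satisfies $s_2^2>(n_1-1)s_4$.*

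**Proof.** Put $w=x^2-1$ and $\kappa=1-a^2$, with $a<1$ rational and close to $1$. For small $\eta>0$, let the $\xi_i$ be the roots of

$$\varphi(x)=(w-M^2\kappa)\prod_{i=1}^{M_0-1}(w+i\kappa)-\eta x .$$

For $\eta=0$ the roots are real and simple, so they remain real for small $\eta$. Half of them are near $1$ and half are near $-1$. Since $M$ is odd, this gives properties 3 and 4. The only odd term of $\varphi$ has degree $2M_0-(K+2)$, which gives property 2 by Newton's identities.

For property 1, compare $x^{n_1}h^*(1/x)=(w+\kappa)^m\varphi(x)$ with

$$x^{n_1}h_y(1/x)=w^M-\sum_{k\text{ even}}y_k\,w^{M-k/2}-x\sum_{k\text{ odd}}y_k\,w^{M-(k+1)/2}.$$

The odd part is $-\eta x(w+\kappa)^m$. So, for odd $k$, we have $y_k>0$ if $k\ge K+2$ and $y_k=0$ otherwise.

The even part is $(w-M^2\kappa)\sum_{i=0}^{M-1}e_iw^{M-1-i}$. Here the $e_i$ are the elementary symmetric functions of $M-1$ positive numbers, and $e_1<M^2\kappa$. As $e_i\le e_1e_{i-1}$, all its nonleading coefficients are negative. (This is the familiar sign pattern of a Suleĭmanova list [7].) $\square$

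**Theorem 4.2.** *There is a rational constant $c_0>0$ with the following property. Given $n_2$ and rationals $\tau'_1,\tau'_3,\dots,\tau'_K\in[0,c_0]$ with $\tau'_K=0$, one can compute in polynomial time a list $\Lambda\in\mathbb Q^{n_1+n_2}$, whose last $n_2$ entries are equal, such that:*

(a) *If $\Lambda$ is realizable over $\mathbb F$, then some nonnegative matrix $B$ over $\mathbb F$, of order at most $n_2$, has $\tau_k(B)=\tau'_k$ for all odd $k\le K$.*

(b) *If such a matrix $B$ has order $n_2$ and $\max_{i,j}|(B-J)_{ij}|\le(c_0/n_2)^{n_2}$, then $\Lambda$ is realizable over $\mathbb F$.*

*The entries of $\Lambda$, the entries of the matrix obtained in* (b), *and the Lipschitz constant of $\tau'\mapsto\Lambda$ are bounded by an absolute constant.*

**Proof.** Take rationals $\xi'_i$ close to the $\xi_i$ and a small rational $\delta_0>0$, and put $\delta=\delta_0/n_2$. The list will be

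$$\Lambda=\big(\xi'_1,\dots,\xi'_{2M_0},\ a+\nu_1,\dots,a+\nu_m,\ -a-\nu'_1,\dots,-a-\nu'_m,\ -\delta,\dots,-\delta\big),$$

with $n_2$ copies of $-\delta$. We require $s_k(\Lambda)=k\tau'_k$ for odd $k\le K$. Writing $\Delta_l=\sum_i(\nu_i^l-\nu_i'^{\,l})$, this reads

$$\sum_{l=1}^k\binom kl a^{k-l}\Delta_l=k\tau'_k-\sum_i\xi_i'^{\,k}+n_2\delta^k .$$

Set the left side equal to zero for even $k$. We obtain a unitriangular linear system for $\Delta_1,\dots,\Delta_K$. By property 2 of Lemma 4.1, its solution is as small as we wish, uniformly in $n_2$, once the $\xi'_i-\xi_i$, $\delta_0$ and $c_0$ are small. Lemma B.1 then supplies rational $\nu,\nu'$ that are as small as we wish and are fixed polynomial functions of the $\Delta_l$.

Let $\hat h(t)=\prod_{i\le n_1}(1-\lambda_it)$ and $f(t)=\hat h(t)(1+\delta t)^{n_2}$. Fix $\zeta>0$ such that $\|h_y-h^*\|\le\zeta$ implies $y_k>0$ for all open $k$. Note that $\|(1+\delta t)^{n_2}-1\|\le \exp(\delta_0)-1$. By Lemma 4.1, we can therefore fix all the constants, independently of the input, so that

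$$s_2(\Lambda)^2>(n_1-1)s_4(\Lambda),\qquad \|f-h^*\|\le\zeta/2,\qquad \hat h_{n_1}\le-\tfrac34,\qquad \delta_0\|\hat h\|\le\tfrac14 .$$

Here subscripts on $\hat h$ and $f$ denote coefficients. Since $\binom{n_2}{j+i}\delta^i\le\binom{n_2}{j}\delta_0^i$, we get

$$f_{n_1+j}\le\binom{n_2}{j}\delta^j\big(\hat h_{n_1}+\delta_0\|\hat h\|\big)\le-\tfrac12\delta^{n_2},\qquad 1\le j\le n_2. \tag{4.1}$$

We may still decrease $c_0$.

*Proof of* (a). Let $A$ realize $\Lambda$, and let $Z=\{i:(A^2)_{ii}>0\}$. By the Cauchy–Schwarz inequality,

$$s_2^2\le|Z|\sum_i\big((A^2)_{ii}\big)^2\le|Z|\,s_4 ,$$

so $|Z|\ge n_1$. No closed walk of odd length at most $K$ meets $Z$. Otherwise it could be extended, two steps at a time, to length $K$, whereas $\mathrm{tr}\,A^K=0$. Deleting the rows and columns indexed by $Z$ gives $B$.

*Proof of* (b). Put $b(t)=\det(I-tB)$ and $r_j(t)=t\,\mathrm{adj}(I-tB)_{1j}$. For $B=J$ these equal $1$ and $t^j$. Expanding the minors by multilinearity in the rows gives

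$$\|b-1\|,\ \|r_j-t^j\|\ \le\ \chi:=n_2^2\,3^{n_2}\max_{i,j}|(B-J)_{ij}|\ \le\ (12c_0/\delta_0)\,\delta^{n_2}, \tag{4.2}$$

provided that $12c_0\le\delta_0$.

Let $A_0$ be the matrix of order $n_1+n_2$ with $B$ as its trailing block. Its other edges are $i\to i+1$ for $i\le n_1$ and $2i\to2i-1$ for $i\le M$, all of weight $1$. Obtain $A$ by adding a vector $(y_1,\dots,y_{n_1+n_2})^T$ to the first column. Then

$$\det(I-tA)=\det(I-tA_0)-\sum_k y_k\,t\,\mathrm{adj}(I-tA_0)_{1k}.$$

The entry $\mathrm{adj}(I-tA_0)_{1k}$ is a sum over the simple paths from $1$ to $k$. Each path contributes its weight in $tA_0$ times the principal minor of $I-tA_0$ on the remaining vertices. Hence

$$\det(I-tA)=b(t)\,h_y(t)-t^{n_1}\sum_{j=1}^{n_2}y_{n_1+j}\,r_j(t), \tag{4.3}$$

where $h_y$ uses the first $n_1$ entries of $y$.

Choose these $n_1$ entries so that $h_y\equiv f/b\pmod{t^{n_1+1}}$. The odd power sums of $\Lambda$ agree with the odd traces of $B$ up to order $K$. So $\log(f/b)$, and with it $f/b$, is even modulo $t^{K+1}$. Thus $y_k=0$ when $k$ is not open. Also $\|h_y-h^*\|\le\zeta/2+O(\chi)\le\zeta$ if $c_0$ is small, so $y_k>0$ when $k$ is open.

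The polynomial $t^{-n_1}(bh_y-f)$ lies in the span of $t,\dots,t^{n_2}$. It is within $O(\chi)$ of $-\sum_jf_{n_1+j}t^j$ in norm. By (4.2), the $r_j$ form a basis of that span, and the coordinates of the polynomial in this basis are

$$y_{n_1+j}=-f_{n_1+j}+O(\chi).$$

The implied constants are absolute. By (4.1) and (4.2), these coordinates are positive once $c_0$ is small.

Now $A$ is nonnegative, and (4.3) gives $\det(I-tA)=f(t)$. All the $y_k$ solve nonsingular linear systems over $\mathbb F$, so $A$ has entries in $\mathbb F$. The bounds in the last sentence of the theorem follow from the construction. $\square$

## 5 Main results and extensions

**Proof of Theorem 1.1.** Compute $n_2=O(s)$, the $\tau_k$ and $\Gamma_K$ as in Section 3.1. Choose a rational $\varepsilon\in(0,1]$ of polynomial bit length with

$$\varepsilon\Gamma_K\le(c_0/n_2)^{n_2},\qquad \varepsilon\max_k\tau_k\le c_0/2 .$$

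Let $\Lambda$ be the list given by Theorem 4.2 for $\tau'_k=\varepsilon^k\tau_k$.

Suppose $\Lambda$ is realizable over $\mathbb F$. Theorem 4.2(a) gives a matrix $B$, and Lemma 3.3 applies to $B/\varepsilon$. By Lemma 2.2, $\Phi$ has a solution in $\mathbb F$.

Conversely, suppose $\Phi$ has a solution in $\mathbb F$. Lemmas 2.2 and 3.4 give a matrix $B$ to which Theorem 4.2(b) applies.

Finally, multiply $\Lambda$ by a positive common denominator. This does not affect realizability over any field. $\square$

**Proof of Corollary 1.2.** The conditions $A\ge0$ and $\mathrm{tr}\,A^k=s_k(\Lambda)$ for $k\le n$ have polynomial size once the powers of $A$ are introduced as variables. So the problem lies in $\exists\mathbb R$.

By [1, Theorem 7], it is $\exists\mathbb R$-hard to decide whether equations of the forms $x=1$, $x+y=z$, $xy=1$ have a solution with all variables in $[1/2,2]$. For each variable $x$, add an equation $(2x-1)(2-x)=w^2$ with a new variable $w$, and name the intermediate results. This gives an $R$-bounded system with $R$ an absolute constant. Now apply Theorem 1.1 with $\mathbb F=\mathbb R$. $\square$

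**Proof of Corollary 1.3.** Apply Theorem 1.1 to the equation $p(x)=0$. For the last claim, take $p=x^2-2$. $\square$

The equation $x^{2^s}=2$ needs only $O(s)$ basic equations. So, for infinitely many $n$, there is a realizable list of $n$ integers for which the entries of every realization generate a field of degree at least $2^{cn}$, where $c>0$ is absolute.

**Proof of Corollary 1.4.** By Lagrange's theorem, a rational number is nonnegative exactly when it is a sum of four rational squares. Realizability over $\mathbb Q$ is therefore expressible by polynomial equations over $\mathbb Q$, which can be combined into one by summing squares.

Conversely, let $p\in\mathbb Z[x_1,\dots,x_r]$ be nonconstant, with homogenization $\tilde p(y,u)$. Consider the equations

$$\tilde p(y,u)=0,\qquad |y|^2+u^2+\Sigma_1=1,\qquad v^2+\Sigma_2=2,\qquad 2-v^2+\Sigma_3=u^2,$$

where each $\Sigma_i$ is a sum of the squares of four new variables. All real solutions lie in $[-2,2]$. There is always a solution in $\mathbb Q(\sqrt2)$, with $y=0$, $u=0$ and $v=\sqrt2$.

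In a rational solution we have $u^2\ge2-v^2>0$, so $y/u$ is a rational zero of $p$. Given a rational zero $x$ of $p$, take a small rational $u>0$, put $y=ux$, and choose a rational $v$ with $0<2-v^2<u^2$. This extends to a rational solution. Theorem 1.1 completes the proof. $\square$

The method of [22] stops when $\|G\|_F$ falls below a tolerance. The construction shows how small a tolerance must be in order to certify that a solution exists.

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for infinitely many $n$. Some list $\Lambda\in\mathbb Q^n$ of bit length polynomial in $n$ is not realizable, and yet*

$$\|G(S,Q,V)\|_F\le2^{-2^{cn}}$$

*at some point $(S,Q,V)$. The entries of $\Lambda$ and $S$ are bounded by an absolute constant.*

**Proof.** Let $\Phi$ consist of

$$u=1,\qquad x_0+x_0=u,\qquad x_ix_i=x_{i+1}\ \ (0\le i<s),\qquad x_s+x_s=x_s .$$

It has no solution. So its list $\Lambda$, taken before clearing denominators, is not realizable. The length $n$ of this list is $O(s)$.

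Carry out the construction in Lemma 2.1 with $u=1$ and $x_i=2^{-2^i}$. Then (2.1) holds, and the only tile condition that fails is the one for the last equation, by $2^{-2^s}$. By (2.2), the resulting configuration has

$$0\le\Psi_j-b_j\le2^{\mathrm{poly}(s)-2^s}.$$

For large $s$, Lemma 3.4 and Theorem 4.2 give a nonnegative matrix $A$ with bounded entries and a real spectrum $\Lambda'$ satisfying $|\Lambda'-\Lambda|\le2^{\mathrm{poly}(s)-2^s}$. Write $A=S\odot S=Q(\mathrm{Diag}(\Lambda')+V)Q^T$ in real Schur form. Then $\|G(S,Q,V)\|_F=|\Lambda'-\Lambda|$. $\square$

## 6 Conclusions

For integer spectra, the RNIEP is exactly as hard as solving polynomial equations. This holds over $\mathbb R$ under polynomial-time reductions, and over $\mathbb Q$ under computable ones. A bounded number of odd traces carries the whole instance.

The constants $K$ and $n_1$ are far too large for numerical experiments, and the least order in which irrational entries are needed remains unknown. Our realizations are not symmetric, so the proof does not cover the symmetric problem.

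Our lists also have trace zero. At a zero of (1.1), the diagonal of $S$ then vanishes and $\mathrm DG$ maps into the traceless matrices. The surjectivity assumption of [22] therefore fails for these lists, and its convergence theorem is not contradicted. We do not know whether deciding realizability by a positive matrix is also $\exists\mathbb R$-complete.

## Appendix A. The cycle expansion

Give each cycle $\gamma$ of $A$ an indeterminate $y_\gamma$. For a family $\mathcal F$ of cycles, put

$$Z_{\mathcal F}=\sum_{\mathcal S}\prod_{\gamma\in\mathcal S}(-y_\gamma),$$

where $\mathcal S$ runs over the subfamilies of pairwise vertex-disjoint cycles. We call $-\log Z_{\mathcal F}$ the *expansion for $\mathcal F$*.

Let $Z$ correspond to the family of all cycles. Substituting $y_\gamma=\mathrm{wt}(\gamma)t^{|\gamma|}$ turns $Z$ into $\det(I-tA)$, and hence $-\log Z$ into $\sum_k\tau_k(A)t^k$. The terms of $-\log Z$ that involve only cycles of $\mathcal F$ make up the expansion for $\mathcal F$. The following fact is classical; see, for example, [16].

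**Lemma A.1.** *All coefficients of $-\log Z$ are nonnegative. Its quadratic part is $\frac12\sum y_\gamma y_{\gamma'}$, summed over ordered pairs of intersecting cycles, including $\gamma=\gamma'$.*

**Proof.** We show by induction on $|\mathcal F|$ that $\log(Z_{\mathcal F'}/Z_{\mathcal F})$ has nonnegative coefficients whenever $\mathcal F'\subseteq\mathcal F$. It suffices to treat $\mathcal F=\mathcal F'\cup\{\gamma\}$. Let $\mathcal F''$ consist of the cycles of $\mathcal F'$ disjoint from $\gamma$. Then $Z_{\mathcal F}=Z_{\mathcal F'}-y_\gamma Z_{\mathcal F''}$, so

$$\log(Z_{\mathcal F'}/Z_{\mathcal F})=-\log\big(1-y_\gamma Z_{\mathcal F''}/Z_{\mathcal F'}\big).$$

By induction, $Z_{\mathcal F''}/Z_{\mathcal F'}$ has nonnegative coefficients, and the claim follows. The quadratic part is found by direct expansion. $\square$

## Appendix B. Rational lists with prescribed differences of power sums

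The following lemma uses the finite-difference identity from the easier Waring problem [21].

**Lemma B.1.** *Let $m\ge2^K$. There is a constant $C_K$ such that, for every rational $\omega>0$, there are polynomial maps $\nu,\nu':\mathbb R^K\to\mathbb R^m$ with rational coefficients satisfying*

$$\sum_i\big(\nu_i(\Delta)^l-\nu'_i(\Delta)^l\big)=\Delta_l,\qquad 1\le l\le K.$$

*If $|\Delta_l|\le\omega^l$ for all $l$, their values lie in $[-C_K\omega,C_K\omega]^m$.*

**Proof.** For $1\le k\le K$, consider

$$\sum_{E\subseteq\{1,\dots,k-1\}}(-1)^{k-1-|E|}\big((x_k+|E|)^l-|E|^l\big).$$

This is a difference of two sums of $2^{k-1}$ $l$th powers each, whose bases do not depend on $l$. It equals $0$ for $1\le l<k$, it equals $k!\,x_k$ for $l=k$, and it is a polynomial in $x_k$ for $l>k$.

Add these expressions over $k$ and equate the sum to $\Delta_l$. The resulting triangular system gives $x_1,\dots,x_K$ as rational polynomials in $\Delta$. Padding the two lists of bases with zeros settles the case $\omega=1$. In general, apply these maps to $(\Delta_l/\omega^l)_l$ and multiply the result by $\omega$. $\square$
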